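# On Certifying Continuous Pairwise Markov Random Fields

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shah, Shah and Wornell learn a continuous pairwise Markov random field (MRF) on $p$ variables from $O(\log p)$ samples, given a bound on its degree, and they ask for data-driven confidence intervals. We determine what these tasks cost when the degree bound is not trusted. The answer depends on the convex geometry of the sufficient statistic.

For harmonic statistics, and for polynomial statistics of degree at least two, we construct MRFs on the complete graph, with all couplings of constant order, that cannot be told from independent noise with $o(p)$ samples. Certifying a sparse graph then takes $\Theta(p)$ samples.

For linear statistics, and whenever the statistic takes a value in the interior of the convex hull of its range, $\Theta(\log p)$ samples are necessary and sufficient. In this case we give explicit confidence intervals for the edge parameters. They are valid for every parameter vector, even with hidden variables, and have length $O(\sqrt{\log p/n})$ on sparse models.

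## 1 Introduction

### 1.1 Background

Shah, Shah and Wornell (2020) [1] study pairwise MRFs whose potentials are built from a bounded basis $\phi$, with polynomial and harmonic bases as the main examples. Using the generalized interaction screening objective (GISO) of Vuffray et al. (2019) [3], they recover the graph from $O(\log p)$ samples without incoherence or restricted eigenvalue conditions.

Their guarantee still rests on a hypothesis about the unknown graph: its degree must not exceed a known number $d$. If this is false, the algorithm returns a graph anyway, with no warning. Their conclusion proposes the construction of confidence intervals from the data.

We ask for the strongest form of both extensions. The output should be *correct for every model* and *informative for sparse models*. In sparse linear regression such adaptivity is generally impossible [7]. We show that for some of the bases in [1] it raises the sample complexity from $\log p$ to $p$, while for others it costs only a constant factor.

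| Work | Model | Correctness requires | #samples |
|---|---|---|---|
| Ren et al. (2015) [5] | Gaussian | sparsity, eigenvalue bounds | asymptotic |
| Yu et al. (2020) [6] | pairwise exponential family | sparsity, regularity conditions | asymptotic |
| Shah et al. (2020) [1] | (1) below | known $d$ and $\theta_{\max}$, entropy condition | $O(\log p)$ |
| This work | (1), linear or odd basis | only the form (1) | $\Theta(\log p)$ |
| This work | (1), harmonic basis or polynomial basis of degree $\ge2$ | only the form (1) | $\Theta(p)$ |

*Table 1: Error bounds for all edge parameters, at fixed small accuracy on models of bounded degree.*

### 1.2 Contributions

**A linear lower bound.** Suppose the range of $\phi$ lies on a convex quadric, such as a circle or a parabola. We construct a random MRF on the complete graph that respects the upper and lower bounds on parameters assumed in [1]. Its $n$-sample law is within $O(\sqrt{n/p})$ of independent noise in total variation (Theorem 4.4). So even the empty graph cannot be certified from $o(p)$ samples. This is tight, since $O(p)$ samples suffice for every basis (Theorem 4.3).

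**Confidence intervals without assumptions on the parameters.** Suppose instead that some value of $\phi$ is interior to the convex hull of its range. We bound the error of *any* estimate of an edge parameter by the non-uniformity of one reweighted two-dimensional histogram (Theorem 4.1). This gives finite-sample intervals that are valid for all parameters. Their length is optimal for simultaneous coverage on sparse models, and their cost is quadratic in $p$ (Theorem 4.2).

Both results also apply to discrete variables. For scalar statistics they give a complete classification: two-valued spins need $\Theta(p)$ samples, and all other spins need $\Theta(\log p)$.

### 1.3 Other related work

**Continuous MRFs.** The rate in [1] was improved to $n^{-1/2}$ in [2], and Smedira et al. (2026) [4] give finite-sample bounds for score matching. These guarantees assume a priori bounds on the parameters.

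**High-dimensional inference.** The edge intervals of [5, 6] need sparsity for coverage. Limits on inference without known sparsity are proved for regression by Cai and Guo (2017) [7] and Bradic et al. (2022) [8], and for partial correlations by Wasserman et al. (2014) [9]. Nickl and van de Geer (2013) [10] obtain confidence balls by estimating the risk of a pilot estimator when the noise level is known. Our certificate is similar in spirit. It uses the classical fact that mixtures of an exponential family are overdispersed (Shaked (1980) [15]). Allowing a learner to abstain follows Rubinfeld and Vasilyan (2023) [16].

**Testing lower bounds.** The closest construction is that of Neykov and Liu (2019) [11], who hide an antiferromagnetic clique at an unknown location among independent binary spins. Our clique occupies the whole graph and is hidden by its weights. It is a bounded analogue of the negatively spiked Wishart model, whose second-moment analysis appears in [13] and which is applied to Gaussian graphical models in [14]. Daskalakis et al. (2019) [12] prove a linear lower bound for testing Ising models in symmetrized KL divergence. Their couplings vanish as $p$ grows, so that bound does not exclude intervals of fixed length.

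### 1.4 Useful notations

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_{\rm op}$ for the operator norm. The norms $\|\cdot\|_1,\|\cdot\|_2,\|\cdot\|_\infty$ are entrywise. Empirical averages are denoted by $\hat{\mathbb E}$. Unless stated otherwise, $c,C>0$ depend only on the objects $\nu,\phi,\gamma$ defined below, and may change from line to line.

## 2 Problem Formulation

**Parametric Form.** Let $\nu$ be a probability measure on $\mathcal X$; in [1] it is uniform on an interval. Let $\phi:\mathcal X\to\mathbb R^k$ be bounded and measurable, with nonsingular covariance under $\nu$. Put $\bar\phi=\phi-\mathbb E_\nu\phi$. The law $P_\theta$ has density

$$f(x;\theta)\propto\exp\Big(\sum_i\theta^{(i)}\cdot\phi(x_i)+\sum_{i<j}\phi(x_i)^T\Theta^{(ij)}\phi(x_j)\Big)\tag{1}$$

with respect to $\nu^p$. Set $\Theta^{(ji)}=\Theta^{(ij)T}$. The graph has an edge $(i,j)$ when $\Theta^{(ij)}\ne0$.

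For a node $i$ and $\vartheta=(\vartheta_0;\vartheta_j:j\ne i)$ with $\vartheta_0\in\mathbb R^k$ and $\vartheta_j\in\mathbb R^{k\times k}$, let

$$\lambda_\vartheta(x)=\vartheta_0+\sum_{j\ne i}\vartheta_j\phi(x_j),\qquad \vartheta_E=(\vartheta_j:j\neq i).$$

The true parameter at $i$ is $\vartheta^{(i)}=(\theta^{(i)};\Theta^{(ij)}:j\ne i)$, and we write $\lambda_i=\lambda_{\vartheta^{(i)}}$. Given the other variables, $x_i$ has density proportional to $e^{\phi(x_i)\cdot\lambda_i}$. Let $\lambda_{i\setminus j}$ be $\lambda_i$ with its $j$-th term deleted.

The *width* of $\theta$ is $\max_i\|\vartheta^{(i)}\|_1$. A model of degree at most $d$ with $\|\theta\|_\infty\le\theta_{\max}$ has width at most $\gamma=\theta_{\max}(k+k^2d)$. In Theorems 4.2 and 4.3, $\gamma>0$ may be any number chosen by the user.

**Problem 2.1 (Honest Intervals).** Given i.i.d. samples, a set $\mathcal J$ of pairs and $\delta\in(0,1)$, return matrices $\hat\Theta^{(ij)}$ and radii $R_{ij}\in[0,\infty]$ such that, for **every** $\theta$,

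$$\mathbb P_\theta\big(\|\hat\Theta^{(ij)}-\Theta^{(ij)}\|_\infty\le R_{ij}\text{ for all }(i,j)\in\mathcal J\big)\ge1-\delta .$$

**Problem 2.2 (Certified Structure Recovery).** Fix $d\ge1$ and $0<\theta_{\min}\le\theta_{\max}$. Call $\theta$ *admissible* if its nonzero entries have absolute values in $[\theta_{\min},\theta_{\max}]$. Return a graph or abstain, so that:

1. for every admissible $\theta$, a wrong graph is returned with probability at most $1/4$;
2. for every admissible $\theta$ of degree at most $d$, the correct graph is returned with probability at least $3/4$.

Let $N(p)$ be the least sample size for which this is possible. The structure recovery problem of [1] is the second requirement alone.

**Geometry of the Basis.** Let $\mathcal Y\subset\mathbb R^k$ be the support of the law of $\phi(x)$ under $\nu$.

**Condition I (interior point).** Some point of $\mathcal Y$ lies in the interior of $\operatorname{conv}\mathcal Y$.

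**Condition Q (convex quadric).** There are a matrix $A\ne0$, a vector $\ell$ and a scalar $\ell_0$ with $|Au|^2=\ell\cdot u+\ell_0$ for all $u\in\mathcal Y$.

Both conditions concern only the known basis. They exclude each other, because a nonconstant convex function has no interior maximum.

## 3 Algorithm

This section assumes Condition I.

**Definition 3.1 (Cells).** Fix $r_0>0$ and sets $I_0,\dots,I_{m_0}\subset\mathcal X$ of positive measure with the following property. If $\mu_a=\mathbb E_\nu[\phi\mid I_a]$, then for each $x\in I_0$ the closed ball of radius $r_0$ about $\phi(x)$ lies in $\mathcal P=\operatorname{conv}\{\mu_1,\dots,\mu_{m_0}\}$.

Such cells exist. Let $u_0\in\mathcal Y$ be interior to $\operatorname{conv}\mathcal Y$. Choose $r_0$ and $u_1,\dots,u_{m_0}\in\mathcal Y$ whose convex hull contains the ball of radius $3r_0$ about $u_0$. Take $I_a=\{x:|\phi(x)-u_a|<r_0\}$. Since $|\mu_a-u_a|\le r_0$, comparing support functions shows that $\mathcal P$ contains the ball of radius $2r_0$ about $u_0$.

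**Definition 3.2 (Screening weight).** A screening weight for $(i,j)$ with matrix $M$ is a function

$$w(x)=\exp\big(-\phi(x_i)\cdot\alpha-\phi(x_j)\cdot\beta-\phi(x_i)^TM\phi(x_j)-h_0\big),$$

where $h_0$ is a constant and $\alpha,\beta$ are bounded functions of the variables other than $x_i,x_j$. Its histogram is

$$G_{ab}(w)=\frac{\mathbb E\big[w(x)\,\mathbf 1\{x_i\in I_a,\ x_j\in I_b\}\big]}{\nu(I_a)\nu(I_b)} .$$

Our algorithm, *Certified GISO*, uses three independent batches of $n$ samples. Put $\tau=\sqrt{\log(2p/\delta)/n}$.

**Learning a Pilot.** On the first batch, form the GISO

$$\mathcal S^{(i)}_n(\vartheta)=\hat{\mathbb E}\exp\big(-\bar\phi(x_i)\cdot\lambda_\vartheta(x)\big).$$

Let $\tilde\vartheta^{(i)}$ minimize $\mathcal S_n^{(i)}(\vartheta)+C_1\tau\|\vartheta_E\|_1$ over $\|\vartheta\|_1\le\gamma$, to within $\tau^2$. The constant $C_1$ is fixed in (5).

For a pair $(i,j)$, let $w$ be the screening weight with $M=\tilde\vartheta^{(i)}_j$ and $h_0=0$, where $\alpha,\beta$ are the pilot versions of $\lambda_{i\setminus j},\lambda_{j\setminus i}$.

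**Correcting the Pilot.** Let $T(x,y)$ be the vector $(\phi(x),\phi(y),\phi(x)\otimes\phi(y))$, centered under $\nu^2$. Its covariance $V$ is nonsingular, because $1,\phi_1,\dots,\phi_k$ are linearly independent in $L^2(\nu)$. On the second batch, compute the one-step correction

$$\hat\zeta=V^{-1}\,\frac{\hat{\mathbb E}[w\,T(x_i,x_j)]}{\hat{\mathbb E}[w]},\qquad \hat w=w\,e^{-\hat\zeta\cdot T(x_i,x_j)} .$$

Then $\hat w$ is again a screening weight. Let $\hat\Theta^{(ij)}$ be its matrix. The vector $\hat\zeta$ is a weighted average of values of $V^{-1}T$. Hence there is a known constant $W$ with $W^{-1}\le w,\hat w\le W$, whatever the data.

**Certifying the Error.** On the third batch, compute the empirical histogram $\hat G_{ab}$ of $\hat w$. Set

$$\eta=\frac{W}{\min_a\nu(I_a)^2}\sqrt{\frac{\log(2(m_0^2+1)|\mathcal J|/\delta)}{2n}},\qquad R_{ij}=\frac1{r_0^2}\log_+\frac{\max_{a,b\ge1}\hat G_{ab}+\eta}{\hat G_{00}-\eta},\tag{2}$$

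with $R_{ij}=\infty$ if $\hat G_{00}\le\eta$.

## 4 Analysis and Main results

### 4.1 Understanding screening: a two-dimensional certificate

The KL interpretation in [1, Theorem 4.1] rests on the fact that reweighting by the true local energy makes a variable uniform and independent of all the others. This is a property of a $p$-dimensional law. Under Condition I, a two-dimensional marginal already controls the error. The proof is in Appendix A.

**Theorem 4.1.** *Assume Condition I. For every $p$, every $\theta$, and every screening weight $w$ for $(i,j)$ with matrix $M$,*

$$\|\Theta^{(ij)}-M\|_{\rm op}\le\frac1{r_0^2}\log\frac{\max_{a,b\ge1}G_{ab}(w)}{G_{00}(w)} .$$

*This also holds if the observed variables are a subset of a larger field of the form (1).*

The reason is that errors in all the other parameters add only a *convex* function to the reweighted log-density of the pair. An error in $\Theta^{(ij)}$ adds a saddle, which a convex function cannot cancel near an interior point.

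### 4.2 Finite Sample Guarantees

The next two results are proved in Appendices B and C.

**Theorem 4.2.** *Assume Condition I.*

*(a) Certified GISO solves Problem 2.1 for every $n$, also in the presence of hidden variables.*

*(b) Suppose that all variables are observed, that $\theta$ has width at most $\gamma$ and degree $d$, and that $n\ge C\log(2p/\delta)$. With probability at least $1-3\delta$,*

$$\max_{(i,j)\in\mathcal J}R_{ij}\le C\sqrt{\frac{\log(2|\mathcal J|/\delta)}n}+C\min\{\tau,(d+1)\tau^2\}.$$

*For such $n$ the algorithm takes $O(n^3p^2)$ operations. It does not use $d$.*

Thus all edge parameters are covered simultaneously with radius $O(\sqrt{\log p/n})$. A single one is covered with radius $O(n^{-1/2}+(d+1)\log p/n)$.

**Theorem 4.3.** *For every basis, Problem 2.1 for all pairs has a solution, given by convex programs, with the following property. If $\theta$ has width at most $\gamma$ and $n\ge C(p+\log(1/\delta))$, then with probability at least $1-\delta$,*

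$$\max_{i<j}R_{ij}\le C\Big(\frac{p+\log(1/\delta)}n\Big)^{1/4}.$$

### 4.3 Lower Bounds

Under Condition Q, the linear sample size of Theorem 4.3 is unavoidable. The proof is in Appendix D.

**Theorem 4.4.** *Assume Condition Q. There is a constant $L_\phi$ for which the following holds whenever $\theta_{\max}\ge L_\phi\theta_{\min}$. For each $p\ge2$ there is a prior $\pi$ on admissible parameters, all having a complete graph on the first $2\lfloor p/2\rfloor$ nodes, such that for all $n\ge1$,*

$$\Big\|\int P_\theta^{\otimes n}\,\pi(d\theta)-P_0^{\otimes n}\Big\|_{\rm TV}\le C\sqrt{n/p}.$$

*Here $C$ depends only on $\nu,\phi,\theta_{\min}$. Consequently, at $\theta=0$, every solution of Problem 2.1 has $R_{12}\ge\theta_{\min}/2$ with probability at least $1-2\delta-C\sqrt{n/p}$.*

Together these results determine the cost of certification. The next two statements are proved in Appendix E.

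**Theorem 4.5.** *Fix the basis, $d$, $\theta_{\min}$ and $\theta_{\max}$. As $p\to\infty$,*

$$N(p)=\begin{cases}\Theta(\log p)&\text{under Condition I},\\ \Theta(p)&\text{under Condition Q, if }\theta_{\max}\ge L_\phi\theta_{\min}.\end{cases}$$

The paper [1] also estimates node parameters. Theorem 4.2 cannot be extended to them.

**Proposition 4.1.** *For every basis there is an edgeless model of width at most $1$ with the following property. Any interval for $\theta^{(1)}_1$ with coverage at least $3/4$ for all $\theta$ has, at this model, length at least $c\min\{1,\sqrt{p/n}\}$ with probability at least $1/4$.*

### 4.4 Examples

**A. Linear and odd statistics.** For $\phi(x)=x$ on $[-1,1]$, take $I_0$ to be the middle third, $I_1,I_2$ the outer thirds, and $r_0=1/3$. Theorem 4.1 becomes a statement about a $3\times3$ table:

$$|\Theta^{(ij)}-M|\le9\log\frac{\text{largest corner entry}}{\text{central entry}} .$$

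Every continuous odd basis on $[-1,1]$, such as $(x,x^3,\dots,x^{2k-1})$, satisfies Condition I at $\phi(0)=0$.

**B. Harmonic statistics.** A basis containing $\sin x$ and $\cos x$ satisfies Condition Q, with $L_\phi=4$. The hard instances are

$$f(x)\propto\exp\Big(-\theta_{\min}\sum_{i<j}s_is_j\cos(x_i-x_j)\Big),\qquad 1\le|s_i|\le2 .$$

They use the full product basis in (1). They do not lie in the subfamily of [1, Section 4.4] whose interactions depend only on $x_i+x_j$.

**C. Polynomial statistics.** The basis $(x,\dots,x^k)$ with $k\ge2$ satisfies Condition Q through $\phi_1^2=\phi_2$, with $L_\phi=8$. So adding $x^2$ to the linear basis changes $N(p)$ from $\log p$ to $p$, while adding $x^3$ does not.

**D. Scalar statistics.** If $k=1$, Condition Q holds when $|\mathcal Y|=2$, as in the Ising model. Otherwise Condition I holds.

## 5 Conclusion

The degree bound in [1] can be removed from the correctness guarantee at constant cost for linear statistics. For harmonic and higher polynomial statistics, removing it raises the sample complexity to exactly order $p$.

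Some questions remain. For $k\ge2$ the two conditions are not exhaustive, and we do not know $N(p)$ for $\phi(x)=(x,x^4)$. We have not optimized the exponent $1/4$ in Theorem 4.3, or the constants, which grow exponentially with $\gamma$.

## A Proof of Theorem 4.1

Condition on all variables other than $x_i,x_j$, including any hidden ones. With respect to $\nu^2$, the pair has density

$$Z^{-1}\exp\big(\phi(x_i)\cdot\lambda_{i\setminus j}+\phi(x_j)\cdot\lambda_{j\setminus i}+\phi(x_i)^T\Theta^{(ij)}\phi(x_j)\big),$$

where $Z$ depends on the conditioning variables. Put $D=\Theta^{(ij)}-M$ and $\Lambda=(\lambda_{i\setminus j}-\alpha,\ \lambda_{j\setminus i}-\beta)$. Multiply by $w$ and average over the conditioning variables. The measure $B\mapsto\mathbb E[w\mathbf 1\{(x_i,x_j)\in B\}]$ then has density $e^{H(\phi(x),\phi(y))}$, where

$$H(u,v)=u^TDv+\Psi(u,v),\qquad\Psi(z)=\log\mathbb E\big[Z^{-1}e^{z\cdot\Lambda-h_0}\big].\tag{3}$$

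The function $\Psi$ is finite on $\mathbb R^{2k}$, and it is convex by Hölder's inequality.

Let $g=\max_{a,b\ge1}\log G_{ab}$. For $a,b\ge1$,

$$g\ \overset{(a)}{\ge}\ \mathbb E_{\nu^2}\big[H(\phi(x),\phi(y))\mid I_a\times I_b\big]\ \overset{(b)}{\ge}\ H(\mu_a,\mu_b),$$

where (a) is Jensen's inequality for the exponential, and (b) uses independence for the bilinear term and convexity for $\Psi$. Since $H$ is convex in each argument separately, $H\le g$ on $\mathcal P\times\mathcal P$.

Choose unit vectors $e,e'$ with $e^TDe'=\|D\|_{\rm op}$. For $u,v\in\phi(I_0)$,

$$g\ \overset{(c)}{\ge}\ \tfrac12H(u+r_0e,v+r_0e')+\tfrac12H(u-r_0e,v-r_0e')\ \overset{(d)}{\ge}\ H(u,v)+r_0^2\|D\|_{\rm op},$$

where (c) uses Definition 3.1, and (d) follows by expanding the bilinear term and using the convexity of $\Psi$. Exponentiating and averaging over $I_0\times I_0$ gives $G_{00}\le\exp(g-r_0^2\|D\|_{\rm op})$. ∎

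## B Proof of Theorem 4.2

### B.1 Supporting lemmas

Both lemmas assume width at most $\gamma$. The conditional densities of one or two variables given the rest, and their normalizers, then lie in $[c,C]$.

**Lemma B.1.** *For all $b_0\in\mathbb R$ and $b_1,\dots,b_p\in\mathbb R^k$, the variable $Y=b_0+\sum_jb_j\cdot\phi(x_j)$ satisfies $\mathbb EY^2\ge c\sum_{j\ge1}|b_j|^2$.*

*Proof.* Let $U_j=(b_j\cdot\bar\phi(x_j))e^{-\phi(x_j)\cdot\lambda_j}$, and let $Z_j$ be the conditional normalizer at $j$. For bounded $F$,

$$\mathbb E[U_jF\mid x_{-j}]=Z_j^{-1}\int(b_j\cdot\bar\phi(x_j))\,F\,d\nu(x_j).\tag{4}$$

So $U_j$ is orthogonal to every function of $x_{-j}$, and $\mathbb E[U_jY]\ge c|b_j|^2$.

For $l\ne j$, replacing $\lambda_l$ by $\lambda_{l\setminus j}$ makes $U_l$ a function of $x_{-j}$ and changes it by at most $C\|\Theta^{(jl)}\|_1|b_l|$. Hence $|\mathbb EU_jU_l|\le C\|\Theta^{(jl)}\|_1|b_j||b_l|$. Also $\mathbb EU_j^2\le C|b_j|^2$. The width bound now gives $\mathbb E(\sum_jU_j)^2\le C\sum_j|b_j|^2$. Apply Cauchy–Schwarz to $\mathbb E[Y\sum_jU_j]$. ∎

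The next lemma adapts the analysis of the GISO in [1, 3].

**Lemma B.2.** *Let $\tau\le1$. With probability at least $1-\delta$, for every $i$, the error $\Delta=\tilde\vartheta^{(i)}-\vartheta^{(i)}$ satisfies*

$$\mathbb E_x|\lambda_\Delta(x)|^2+\|\Delta_E\|_2^2\le C\min\{\tau,(d+1)\tau^2\}.$$

*Proof.* Write $\bar\phi(x_i)\cdot\lambda_\vartheta(x)=\vartheta\cdot\varphi(x)$, where $\varphi$ has bounded entries. By (4), $\nabla\mathcal S_n^{(i)}(\vartheta^{(i)})$ has mean zero. Apply Hoeffding's inequality and a union bound over $O(p^3)$ quantities. With probability at least $1-\delta$, for all $i$,

$$\|\nabla\mathcal S_n^{(i)}(\vartheta^{(i)})\|_\infty\le C\tau,\qquad\|(\hat{\mathbb E}-\mathbb E)\varphi\varphi^T\|_\infty\le C\tau .$$

Consider any feasible $\vartheta^{(i)}+\Delta$, and put $\epsilon^2=\mathbb E|\lambda_\Delta|^2$. On the feasible ball, the Hessian of $\mathcal S_n^{(i)}$ dominates $c\,\hat{\mathbb E}\varphi\varphi^T$. The lower bound on the conditional density of $x_i$ gives $\mathbb E(\Delta\cdot\varphi)^2\ge c\epsilon^2$. Moreover $\|\Delta\|_1\le2\gamma$ and $|\Delta_0|\le\epsilon+C\|\Delta_E\|_1$. Therefore

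$$\mathcal S_n^{(i)}(\vartheta^{(i)}+\Delta)-\mathcal S_n^{(i)}(\vartheta^{(i)})\ge c\epsilon^2-C\tau\|\Delta\|_1\ge c\epsilon^2-C_1\tau(\epsilon+\|\Delta_E\|_1).\tag{5}$$

This defines $C_1$.

Let $S$ be the support of $\vartheta_E^{(i)}$, so $|S|\le k^2d$. For the pilot, (5), near-optimality and the triangle inequality give

$$c\epsilon^2\le C_1\tau\epsilon+2C_1\tau\|\Delta_S\|_1+\tau^2 .$$

Lemma B.1, applied to each coordinate of $\lambda_\Delta$, gives $\|\Delta_E\|_2\le C\epsilon$. Hence $\|\Delta_S\|_1\le C\min\{1,\sqrt d\,\epsilon\}$. Substituting each of these two bounds proves the lemma. ∎

### B.2 Proof of Theorem 4.2

**Coverage.** Let $\theta$ be arbitrary, and condition on the first two batches. Then $\hat w$ is a fixed screening weight bounded by $W$. By Hoeffding's inequality, with probability at least $1-\delta$, all $(m_0^2+1)|\mathcal J|$ histogram entries in (2) are within $\eta$ of their means. On this event, Theorem 4.1 gives $\|\hat\Theta^{(ij)}-\Theta^{(ij)}\|_{\rm op}\le R_{ij}$ for every pair in $\mathcal J$.

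**Length.** Condition on the first batch and on the event of Lemma B.2. Put $\epsilon^2=\min\{\tau,(d+1)\tau^2\}$. For the pilot weight $w$, the quantities in (3) satisfy

$$\|D\|_2\le C\epsilon,\qquad|\Lambda|\le C,\qquad\mathbb E|\Lambda|^2\le C\epsilon^2,\qquad c\le Z\le C .$$

At any $z$ with $|z|\le C$, the gradient and Hessian of $\Psi$ are the mean and covariance of $\Lambda$ under a change of measure with density at most $C$. They are therefore $O(\epsilon)$ and $O(\epsilon^2)$. Taylor's theorem gives, uniformly in $x,y$,

$$H(\phi(x),\phi(y))=h+\zeta\cdot T(x,y)+O(\epsilon^2),\qquad|h|\le C,\quad|\zeta|\le C\epsilon .$$

Since $T$ is centered, $\mathbb Ew=e^h(1+O(\epsilon^2))$ and $\mathbb E[wT]=e^h(V\zeta+O(\epsilon^2))$. Hoeffding's inequality on the second batch gives $|\hat\zeta-\zeta|\le C(\epsilon^2+\eta)$ for all pairs in $\mathcal J$, with probability at least $1-\delta$.

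The pair density reweighted by $\hat w$ is then $e^{H-\hat\zeta\cdot T}=e^{h+O(\epsilon^2+\eta)}$. Each $G_{ab}(\hat w)$ is an average of this density. The assumption on $n$ makes $\epsilon^2+\eta$ smaller than any prescribed constant. On the coverage event, (2) thus gives $R_{ij}\le C(\epsilon^2+\eta)$.

**Computation.** Each pilot minimizes a convex function with $\ell_\infty$-bounded subgradients over an $\ell_1$ ball. Entropic mirror descent [18] reaches accuracy $\tau^2$ in $O(\tau^{-4}\log p)=O(n^2)$ iterations, each costing $O(np)$. Evaluating all pilot fields on the other batches costs $O(np^2)$. After that, each pair costs $O(n)$. ∎

## C Proof of Theorem 4.3

We reduce to logistic regression by comparing each sample with a resampled copy, as in [17]. If $n<p+\log(1/\delta)$, return infinite radii.

**Reduction.** Fix $i$, and write $\vartheta^*=\vartheta^{(i)}$. For each sample draw an independent $x_i'\sim\nu$. Define $\xi\in\mathbb R^{k+k^2(p-1)}$ by

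$$\vartheta\cdot\xi=(\phi(x_i)-\phi(x_i'))\cdot\lambda_\vartheta(x).$$

Let $s^*=\vartheta^*\cdot\xi$, $\sigma(s)=(1+e^{-s})^{-1}$ and $l(s)=-\log\sigma(s)$. Exchanging $x_i$ and $x_i'$ negates $\xi$ and multiplies the joint density by $e^{-s^*}$. Consequently $\mathbb Ee^{l(s^*)}=1+\mathbb Ee^{-s^*}=2$, and

$$\mathbb EF(\xi)=\mathbb E\big[\sigma(s^*)F(\xi)+\sigma(-s^*)F(-\xi)\big].\tag{6}$$

By (6) and the nonnegativity of KL divergence, $\vartheta^*$ minimizes $L(\vartheta)=\mathbb E\,l(\vartheta\cdot\xi)$. These facts hold for every $\theta$. Let $\hat L$ be the empirical version of $L$.

**Concentration.** Let $s_0$ be a constant bounding $|\vartheta\cdot\xi|$ for $\|\vartheta\|_1\le\gamma$. Put $B=2/\sigma(-s_0)$ and $l_B=\min\{l,B\}$. Then $l_B=l$ on $[-s_0,s_0]$.

We use the VC inequality: over a class of sets of VC dimension $q$, empirical probabilities are uniformly within $C\sqrt{(q+\log(1/\delta'))/n}$ of their means, with probability at least $1-\delta'$. This is [19, Theorem 8.3.23] combined with the bounded differences inequality.

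The superlevel sets of $\xi\mapsto l_B(\vartheta\cdot\xi)$ are halfspaces, which have VC dimension $O(p)$. Integrate over levels. Also apply Bernstein's inequality to $l(s^*)\ge0$, using $\mathbb Ee^{l(s^*)}=2$. For every $\theta$, with probability at least $1-\delta$ and for all $i$,

$$\sup_\vartheta|(\hat{\mathbb E}-\mathbb E)\,l_B(\vartheta\cdot\xi)|\le\eta',\qquad|\hat L(\vartheta^*)-L(\vartheta^*)|\le\eta',\qquad\eta'=C\sqrt{\frac{p+\log(1/\delta)}n}.$$

We work on this event.

**Coverage.** Define the convex set

$$\mathcal C_i=\Big\{\vartheta:\hat L(\vartheta)\le\min_{\|\vartheta'\|_1\le\gamma}\hat L(\vartheta')+2\eta'\Big\}.$$

For each entry of $\Theta^{(ij)}$, $j>i$, report its range over $\mathcal C_i$. Every $\vartheta'$ in the ball satisfies

$$\hat L(\vartheta^*)\le L(\vartheta^*)+\eta'\le L(\vartheta')+\eta'\le\hat L(\vartheta')+2\eta'.$$

So $\vartheta^*\in\mathcal C_i$, whether or not $\vartheta^*$ lies in the ball.

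**Length.** Suppose the width is at most $\gamma$, and let $\vartheta=\vartheta^*+\Delta\in\mathcal C_i$. Then

$$\mathbb E\,l_B(\vartheta\cdot\xi)\le\hat L(\vartheta)+\eta'\le L(\vartheta^*)+4\eta'.$$

For $|s^*|\le s_0$, put $J(s)=\sigma(s^*)l_B(s)+\sigma(-s^*)l_B(-s)$. We claim that $J(s)-J(s^*)\ge c\min\{(s-s^*)^2,1\}$.

If a truncation is active, then $J(s)\ge2$ while $J(s^*)\le\log2$. Otherwise $J(s)$ equals its untruncated version. That function is convex, is minimized at $s^*$, and has second derivative at least $c$ on $[-s_0-1,s_0+1]$. This proves the claim, and (6) yields

$$\mathbb E\min\{(\Delta\cdot\xi)^2,1\}\le C\eta'.\tag{7}$$

Fix $j$ and condition on the variables other than $x_i,x_i',x_j$. The triple has density at least $c$ with respect to $\nu^3$. For some fixed vector $a$,

$$\Delta\cdot\xi=F(x_i,x_i',x_j):=(\phi(x_i)-\phi(x_i'))\cdot(a+\Delta_j\phi(x_j)).$$

Let $t=|a|+\|\Delta_j\|_2$. Then $\sup|F|\le Ct$, and nonsingularity of the covariance of $\phi$ gives $\|F\|_{L^2(\nu^3)}\ge ct$. Since $\min\{F^2,1\}\ge F^2/\max\{1,\sup F^2\}$, the left side of (7) is at least $c\min\{\|\Delta_j\|_2^2,1\}$. Once $\eta'$ is below a constant, this gives $\|\Delta_j\|_2\le C\sqrt{\eta'}$. ∎

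## D Proof of Theorem 4.4

Constants in this appendix depend only on $\nu,\phi,\theta_{\min}$.

### D.1 Construction

Condition Q involves $A$ only through $A^TA$, so we may assume that $A$ has full row rank $r\ge1$. Rescale the identity in Condition Q so that the smallest nonzero absolute entry of $A^TA$ and $\ell/2$ is $\theta_{\min}$. Let $L_\phi$ be four times the ratio of the largest such entry to the smallest.

Put $m=\lfloor p/2\rfloor$. Draw $v_1,\dots,v_m$ independently and uniformly from $[-2,-1]\cup[1,2]$. Set $s_{2a-1}=v_a$ and $s_{2a}=-v_a$, and define

$$y_a=A\phi(x_{2a-1})-A\phi(x_{2a}),\qquad S_v=\sum_{a\le m}v_ay_a=\sum_{i\le2m}s_iA\phi(x_i).$$

Consider the density $Z_v^{-1}e^{-|S_v|^2/2}$ with respect to $P_0=\nu^p$. By Condition Q it has the form (1), with

$$\Theta^{(ij)}=-s_is_jA^TA,\qquad\theta^{(i)}=-s_i^2\ell/2\qquad(i,j\le2m).$$

These parameters are admissible, and each such $\Theta^{(ij)}$ is nonzero. Let $\pi$ be their law.

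Let $v'$ be an independent copy of $v$, and put

$$Z_{v,v'}=\mathbb E_0\,e^{-|S_v|^2/2-|S_{v'}|^2/2},\qquad K=\frac{Z_{v,v'}}{Z_vZ_{v'}},\qquad\rho=\frac{v\cdot v'}m .$$

The likelihood ratio of the $n$-sample mixture has second moment $\mathbb EK^n$ under $P_0^{\otimes n}$. The total variation distance is therefore at most $\frac12\sqrt{\mathbb EK^n-1}$. It suffices to prove, for some small $c_0>0$, that

$$\mathbb EK^n\le1+Cn/m\qquad\text{for }1\le n\le c_0m.\tag{8}$$

For larger $n$ the claimed bound is trivial after enlarging $C$. In particular, we may assume that $m$ is large.

### D.2 Supporting lemmas

Under $P_0$, the $y_a$ are i.i.d., bounded and symmetric, with covariance $\Sigma\succ0$. Their characteristic function is $\chi(t)=|\mathbb E_\nu e^{\mathrm it\cdot A\phi}|^2\in[0,1]$. Near zero,

$$\log\chi(t)=-\tfrac12t^T\Sigma t+O(|t|^4),\qquad\chi(t)\le e^{-c|t|^2}.\tag{9}$$

Let $\Gamma$ be the $2\times2$ Gram matrix of $v,v'$. For $z=(g,g')\in\mathbb R^{2r}$, define

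$$\Pi(z)=\prod_{a\le m}\chi(v_ag+v_a'g'),\qquad Q(z)=\tfrac12z^T(\Gamma\otimes\Sigma)z .$$

Thus $\Pi$ is the characteristic function of $(S_v,S_{v'})$. If $z$ is standard Gaussian, then $Z_{v,v'}=\mathbb E_z\Pi(z)$ and $Z_v=\mathbb E_g\Pi(g,0)$.

**Lemma D.1.** *For all $v$, we have $Z_v\ge cm^{-r/2}$. There is an event $\mathcal G$ with $\mathbb P(\mathcal G^c)\le e^{-cm}$ on which $K\le\exp(C\rho^2+C/m)$.*

*Proof.* Let $\sigma_1,\dots,\sigma_r$ be the eigenvalues of $\Sigma$. Since $m\le|v|^2\le4m$, the Gaussian counterpart of $Z_v$ is

$$Z_v^0:=\mathbb E_ge^{-Q(g,0)}=\prod_l(1+\sigma_l|v|^2)^{-1/2}\asymp m^{-r/2}.$$

When $|\rho|\le1/2$, the counterpart of $Z_{v,v'}$ satisfies

$$\mathbb E_ze^{-Q(z)}=\prod_l\det(I+\sigma_l\Gamma)^{-1/2}\le Z_v^0Z_{v'}^0(1-\rho^2)^{-r/2}.\tag{10}$$

*Small frequencies.* Suppose that $|\rho|\le1/2$ or $g'=0$. Then $Q(z)\ge cm|z|^2$. By (9), $|\log\Pi(z)+Q(z)|\le Cm|z|^4$ near zero. So there is a constant $\epsilon_0>0$ such that (9) holds for $|t|\le3\epsilon_0$ and

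$$|\Pi(z)-e^{-Q(z)}|\le Cm|z|^4e^{-cm|z|^2}\qquad\text{for }|z|\le\epsilon_0 .\tag{11}$$

Integrate (11) over $g$, with $g'=0$. Since $\Pi\ge0$,

$$Z_v\ge Z_v^0-e^{-cm}-Cm^{-r/2-1}\ge(1-C/m)Z_v^0 .\tag{12}$$

This proves the first claim. Integrating (11) over $z$ gives, for $|\rho|\le1/2$,

$$Z_{v,v'}\le\mathbb E_ze^{-Q(z)}+Cm^{-r-1}+F,\qquad F:=\mathbb E_z\big[\Pi(z)\mathbf 1\{|z|>\epsilon_0\}\big].\tag{13}$$

*Large frequencies.* Let $\omega(s)=(\sin2s-\sin s)/s$ be the characteristic function of $v_1$. Outside any neighborhood of zero, $|\omega|$ is bounded away from $1$.

If $|z|>\epsilon_0$, then one of $g,g'$, say $g$, has norm at least $\epsilon_0/2$. Since $y_1$ is bounded and $\Sigma\succ0$, we have $\mathbb P(|g\cdot y_1|\ge c)\ge c$. Hence

$$\mathbb E_{v_1,v_1'}\,\chi(v_1g+v_1'g')=\mathbb E\big[\omega(g\cdot y_1)\,\omega(g'\cdot y_1)\big]\le1-c .$$

Independence over $a$ gives $\mathbb E_{v,v'}F\le(1-c)^m$.

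Take $\mathcal G=\{|\rho|\le1/2,\ F\le m^{-r-1}\}$. Hoeffding's and Markov's inequalities give $\mathbb P(\mathcal G^c)\le e^{-cm}$. On $\mathcal G$, the bounds (10), (12) and (13) give

$$K\le(1+C/m)\big[(1-\rho^2)^{-r/2}+C/m\big]\le\exp(C\rho^2+C/m).\qquad∎$$

Off $\mathcal G$, the trivial bound $K\le1/Z_v$ would lose a factor $\log p$ in the sample size. The next lemma avoids this loss by using the continuity of the prior.

**Lemma D.2.** *If $1\le n\le\lfloor m/2\rfloor/(4r)$, then $\mathbb EK^{2n}\le C^n$.*

*Proof.* Esseen's concentration inequality [20, Lemma 7.17] states that every random vector $X\in\mathbb R^{2r}$ satisfies

$$\sup_u\mathbb P(|X-u|\le1)\le C(r,\epsilon_0)\int_{|z|\le\epsilon_0}|\mathbb Ee^{\mathrm iz\cdot X}|\,dz .$$

Covering $\mathbb R^{2r}$ by unit balls shows that $\mathbb Ee^{-|X|^2/2}$ is at most a constant times the left side. Take $X=(S_v,S_{v'})$ and use (9):

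$$Z_{v,v'}\le C\int_{\mathbb R^{2r}}e^{-c\,z^T(\Gamma\otimes I)z}\,dz=C(\det\Gamma)^{-r/2}.$$

Let $h=\lfloor m/2\rfloor$ and $D_b=v_{2b-1}v'_{2b}-v_{2b}v'_{2b-1}$ for $b\le h$. Group the $m$ rank-one summands of $\Gamma$ in pairs. Then

$$\sqrt{\det\Gamma}\ \overset{(a)}{\ge}\ \sum_{b\le h}|D_b|\ \overset{(b)}{\ge}\ h\prod_{b\le h}|D_b|^{1/h},$$

where (a) is the superadditivity of $\sqrt{\det}$ on positive semidefinite $2\times2$ matrices, and (b) is the AM–GM inequality. Together with $Z_v,Z_{v'}\ge cm^{-r/2}$, this gives $K\le C\prod_b|D_b|^{-r/h}$.

The $D_b$ are i.i.d. Given its other three arguments, $D_1$ is affine in $v_1$ with slope of absolute value at least one. So $D_1$ has a bounded density, and $\mathbb E|D_1|^{-1/2}<\infty$. Since $4nr/h\le1$, Jensen's inequality gives

$$\mathbb EK^{2n}\le C^{2n}\big(\mathbb E|D_1|^{-2nr/h}\big)^h\le C^{2n}\big(\mathbb E|D_1|^{-1/2}\big)^{4nr}.\qquad∎$$

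### D.3 Proof of Theorem 4.4

The overlap $\rho$ is an average of $m$ independent symmetric variables in $[-4,4]$. Hence $\mathbb Ee^{t\rho}\le e^{8t^2/m}$. Averaging over Gaussian $t$ gives $\mathbb Ee^{s\rho^2}\le(1-32s/m)^{-1/2}$ for $0\le s<m/32$.

By the two lemmas and Cauchy–Schwarz,

$$\mathbb EK^n\le e^{Cn/m}\,\mathbb Ee^{Cn\rho^2}+\sqrt{\mathbb EK^{2n}\,\mathbb P(\mathcal G^c)}\le1+\frac{Cn}m+C^ne^{-cm/2}.$$

For $n\le c_0m$ with $c_0$ small, the last term is at most $C/m$. This proves (8).

For the final assertion, consider any solution of Problem 2.1. Under the mixture, its confidence set for $\Theta^{(12)}$ contains a matrix with $\|\cdot\|_\infty\ge\theta_{\min}$ with probability at least $1-\delta$. Under $P_0$, the same event has probability at least $1-\delta-C\sqrt{n/p}$. Under $P_0$ the set also contains $0$ with probability at least $1-\delta$. When both events occur, $2R_{12}\ge\theta_{\min}$. ∎

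## E Proofs of Theorem 4.5 and Proposition 4.1

**Proof of Theorem 4.5.** For the upper bounds, solve Problem 2.1 for all pairs, with $\delta=1/16$ and $\gamma=\theta_{\max}(k+k^2d)$. Abstain unless every $R_{ij}<\theta_{\min}/2$. Otherwise return the pairs with $\|\hat\Theta^{(ij)}\|_\infty>\theta_{\min}/2$.

For admissible $\theta$, any graph returned on the coverage event is correct. If the degree is at most $d$, abstention has probability at most $3/16$. This holds with $O(\log p)$ samples under Condition I, by Theorem 4.2, and with $O(p)$ samples for every basis, by Theorem 4.3.

For the logarithmic lower bound, consider the $\binom p2$ models whose only nonzero parameter is one entry $\Theta^{(ij)}_{11}=\theta_{\min}$. Each has KL divergence at most $C\theta_{\min}^2$ from $P_0$. Fano's inequality requires

$$\tfrac34\log\tbinom p2\le Cn\theta_{\min}^2+\log2 .$$

So $n\ge c\,\theta_{\min}^{-2}\log p$ for $p\ge3$. This also shows that the simultaneous radius $\sqrt{\log p/n}$ in Theorem 4.2 is optimal.

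Under Condition Q, a valid procedure returns the empty graph with probability at least $3/4$ under $P_0$. Under the mixture of Theorem 4.4 it does so with probability at most $1/4$. Hence $C\sqrt{n/p}\ge1/2$, and $N(p)\ge cp$. ∎

**Proof of Proposition 4.1.** The mean of $\phi_1$ under the law proportional to $e^{t\phi_1}\nu$ is strictly increasing in $t$. Choose $t\in\{0,1\}$ for which this mean $\mu$ is nonzero, and let $P$ be the corresponding product model.

For $0<a\le1$, let $P'\propto e^UP$, where

$$U=\frac a{p-1}\,\phi_1(x_1)\sum_{j\ge2}\big(\phi_1(x_j)-\mu\big).$$

Then $P'$ has the form (1), and its parameter $\theta_1^{(1)}$ differs from that of $P$ by $a|\mu|$.

Under $P$ we have $|U|\le C$, $\mathbb EU=0$ and $\mathbb EU^2\le Ca^2/p$. Thus $\mathrm{KL}(P\|P')=\log\mathbb Ee^U\le Ca^2/p$. Take $a=c\min\{1,\sqrt{p/n}\}$. By Pinsker's inequality, the two $n$-sample laws are within $1/4$ in total variation. Under $P$, an interval with coverage $3/4$ therefore contains both parameter values with probability at least $1/4$. ∎
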